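\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Spurious Solutions of Potential Matching: The Sharp Support Condition for Exact $p$-Wasserstein Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potential Matching Optimal Transport (PMOT) trains a potential flow to be straight. Zhang et al.\ proved that a $C^2$ zero-loss solution is optimal for the cost $|x-y|^p$ if it has full support at all intermediate times, and asked whether this hypothesis can be weakened. Let $d\ge2$ and $1<p<\infty$, and consider potentials that are $C^2$ on $[0,1]\times\R^d$. Prescribe the law of the flow at one time $\tau$ to be an absolutely continuous measure with finite $p$-th moment and support $K$. We prove that zero loss forces optimality if and only if $K=\R^d$, or $p=2$, $\tau\in\{0,1\}$ and $K$ is convex. In every other case we construct a nonoptimal zero-loss flow with a smooth, globally Lipschitz velocity. Two further examples concern hypotheses imposed at all times. For each $p\ne2$, a nonoptimal zero-loss flow can have smooth, uniformly convex support at every time. For $p=2$, a smooth zero-loss flow can carry the uniform measure on a connected domain to itself while moving every point.
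\end{abstract}

\section{Introduction}

Optimal transport (OT) for the cost $|x-y|^p$ has a simple dynamic description: particles move on straight lines at constant speed, and their momentum is a gradient \cite{BB,Villani}. Several learning methods rely on the converse. They search for a straight potential flow with the right marginals and take its endpoint map to be optimal. Examples are the $c$-rectified flow of Liu \cite{Liu} and the PMOT objective of Zhang, Huang, Yu and Li \cite{PMOT}.

The converse holds for $C^2$ potentials when the intermediate laws have full support \cite{HCD,PMOT}. It can fail when their supports are disconnected, because separate pieces can slide past each other \cite{HCD,PMOT}. These results leave open the most familiar cases, such as a positive density on a ball or a cube. Zhang et al.\ ask whether a weaker assumption can replace full support \cite[Appendix A.2]{PMOT}. The two counterexamples they give have $p=2$ and disconnected intermediate supports.

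Here we answer this question for every hypothesis that prescribes an absolutely continuous law at a single time, with potentials that are $C^2$ up to the endpoint times. The answer depends on the exponent. For $p=2$, a convex source support is enough. For any other $p>1$, however close to $2$, no support other than $\R^d$ is enough. In particular, for $p\neq2$ and $d\ge2$, every compactly supported density is the source of a smooth global minimizer of the PMOT loss, for a suitable target, that is not an optimal transport.

We make three contributions, all in dimension $d\ge2$:
\begin{itemize}
\item We classify the exponents, times and absolutely continuous laws for which zero loss implies optimality in this class of potentials (Theorem~\ref{thm:main}).
\item For every $p\in(1,\infty)\setminus\{2\}$, we show that even smooth, uniformly convex supports at all times do not suffice (Theorem~\ref{thm:convex}).
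\item For $p=2$, we construct a nonoptimal zero-loss flow with connected supports and equal source and target. Thus connectedness gives no multiplicative approximation guarantee (Theorem~\ref{thm:ring}).
\end{itemize}

\section{Preliminaries}

\subsection{General $p$-Cost OT and Cyclical Monotonicity}

Let $1<p<\infty$ and $q=p/(p-1)$, and put
\[
h(v)=\frac{|v|^p}{p},\qquad H(\xi)=\frac{|\xi|^q}{q},\qquad A_p=\nabla h,\qquad A_q=\nabla H .
\]
The maps $A_p(v)=|v|^{p-2}v$ and $A_q$ are mutually inverse homeomorphisms of $\R^d$, smooth away from $0$. We write $\mathcal P_p$ for the probability measures on $\R^d$ with finite $p$-th moment.

A set of pairs $(x,y)$ is \emph{cyclically monotone} if permuting the second coordinates of finitely many of its pairs never lowers the total cost $\sum h(y_i-x_i)$. We use two standard facts about couplings of measures in $\mathcal P_p$ \cite{GM}, \cite[Theorem 5.10]{Villani}. The support of an optimal coupling is cyclically monotone. Conversely, a coupling concentrated on a cyclically monotone set is optimal.

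\subsection{Potential Flows and the PMOT Objective}

A potential $\Phi:[0,1]\times\R^d\to\R$ induces the velocity $v_\Phi=-A_q(\nabla\Phi)$, where $\nabla$ is the spatial gradient. We use two classes of potentials.
\begin{itemize}
\item $\Phi$ is \emph{admissible} if $\Phi\in C^2([0,1]\times\R^d)$ and, for every $x$, the problem $\dot z=v_\Phi(t,z)$, $z(0)=x$, has a unique solution $z_\Phi(\cdot,x)$ on $[0,1]$.
\item $\Phi$ is \emph{regular} if $\Phi$ and $v_\Phi$ are $C^\infty$ on $[0,1]\times\R^d$ and $v_\Phi$ is globally Lipschitz in space, uniformly in time.
\end{itemize}
A regular potential is admissible, and its flow maps are smooth bi-Lipschitz diffeomorphisms. A smooth potential is regular whenever $D^2\Phi$ is bounded and $\nabla\Phi$ takes values in a compact subset of $\R^d\setminus\{0\}$. For $p=2$, a bounded Hessian is enough.

Given $\mu_0,\mu_1\in\mathcal P_p$, let $F_\Phi=z_\Phi(1,\cdot)$ and $\rho_t^\Phi=z_\Phi(t,\cdot)_\#\mu_0$. The PMOT objective of \cite{PMOT} is a positive combination of
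\[
\mathcal L_{\rm PM}(\Phi)=\int\!\!\int_0^1\bigl|\nabla\Phi\bigl(t,(1-t)x+tF_\Phi(x)\bigr)+A_p\bigl(F_\Phi(x)-x\bigr)\bigr|^2\,dt\,\mu_0(dx)
\]
and a nonnegative terminal discrepancy that vanishes exactly when $\rho_1^\Phi=\mu_1$.

A \emph{zero-loss solution} is a triple $(\mu_0,\mu_1,\Phi)$ with $\mu_0,\mu_1\in\mathcal P_p$ and $\Phi$ admissible, for which both terms vanish. It is \emph{optimal} if $(\Id,F_\Phi)_\#\mu_0$ is an optimal coupling, and \emph{spurious} otherwise. It is \emph{regular} if $\Phi$ is.

\section{When Zero Loss Implies Optimal Transport}

\subsection{The Support at a Single Time}

The following classification is our main result.

\begin{theorem}[Sharp support condition]\label{thm:main}
Let $d\ge2$, $1<p<\infty$ and $\tau\in[0,1]$. Let $\nu\in\mathcal P_p$ be absolutely continuous, with support $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every zero-loss solution with $\rho_\tau^\Phi=\nu$ is optimal.
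\item[(b)] Every regular zero-loss solution with $\rho_\tau^\Phi=\nu$ is optimal.
\item[(c)] Either $K=\R^d$, or else $p=2$, $\tau\in\{0,1\}$ and $K$ is convex.
\end{enumerate}
\end{theorem}

Thus full support is needed at only one time, but at an interior time no other support can replace it, for any exponent. The density of $\nu$ plays no role. The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:scope}
The theorem prescribes one law. In the counterexamples, the laws at the other times come from the construction. The implication (c)$\Rightarrow$(a) uses $C^2$ regularity up to $t=0$ and $t=1$, which \cite{PMOT} does not assume; the second counterexample of \cite{PMOT} has full terminal support and a potential that is singular at $t=1$. All our counterexamples are regular, so they also belong to the larger class of potentials used there.
\end{remark}

\subsection{Convex Supports at All Times}

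One might instead keep a hypothesis at all times and replace full support by convex support. For $p=2$ this works, by the case $\tau=0$ of Theorem~\ref{thm:main}. It fails for every other exponent.

\begin{theorem}[Convexity suffices only for the quadratic cost]\label{thm:convex}
Let $d\ge2$, $1<p<\infty$ and $p\ne2$. There is a regular spurious solution for which $\mu_0$ is uniform on an ellipsoid and, for every $t\in[0,1]$, the support of $\rho^\Phi_t$ is a compact convex body with smooth, positively curved boundary. The density of $\rho_t^\Phi$ is smooth and positive on this body.
\end{theorem}

The proof is in Appendix~\ref{app:convex}.

\subsection{Connected Supports with Equal Marginals}

The theorem of \cite{PMOT} also assumes that some potential generates the optimal flow. This ensures that the minimum loss is zero. Theorems~\ref{thm:main} and~\ref{thm:convex} start from zero loss, and we do not verify that assumption for their examples. In the next example it holds, with the zero potential.

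\begin{theorem}[A spurious flow from a measure to itself]\label{thm:ring}
Let $d\ge2$ and $p=2$. There are a compact set $K$, the closure of a connected open set, and a regular zero-loss solution with
\[
\mu_0=\mu_1=\operatorname{Unif}(K),\qquad F_\Phi(x)\ne x\quad\text{for all }x\in K .
\]
Every $\rho_t^\Phi$ has connected support and a smooth positive density on it. For $d=2$, the set $K$ is diffeomorphic to a closed annulus.
\end{theorem}

Here the optimal cost is zero, while the cost of $F_\Phi$ is positive. The PMOT objective therefore has two smooth global minimizers with different endpoint maps. The proof is in Appendix~\ref{app:ring}.

\section{Overview of the Counterexamples}

\paragraph{A shear across a small hole.}
Consider a flow that sends a large part of $K$ very close to a point $y$. To first order, its optimality is a convexity condition on the momentum image $A_p(K-y)$. If this image is not convex, we shear the flow across a small hole in it and break monotonicity at two points. For $p\ne2$, every support $K\ne\R^d$ has a nonconvex momentum image for some $y$.

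\paragraph{A wave on a half-space.}
This leaves $p=2$, a convex $K$ and an interior time. Near a suitable boundary point, $K$ resembles a half-space. The harmonic function $e^{-z_2}\cos z_1$ generates a flow whose boundary is a trochoid, as in Gerstner's water wave. Its endpoint map is monotone on the support, but not cyclically monotone.

\paragraph{A thin ellipsoid.}
For $p\ne2$, some linear maps between two rays are locally optimal but not globally optimal. By homogeneity of the cost, such a map extends to a potential flow whose differential is constant along the ray. A thin ellipsoid around the ray then stays convex.

\paragraph{A corrugated ring.}
We move a strongly corrugated circle along itself by slightly less than one corrugation. The forward drift and the backward sliding contribute circulations that cancel, so the displacement extends to a gradient. We choose an area-preserving extension and obtain an invariant annulus from KAM theory.

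\section{Related Work}

\paragraph{Straight potential flows.}
Liu \cite{Liu} proposed that fixed points of $c$-rectified flow are optimal, using a Hamilton--Jacobi argument. Hertrich, Chambolle and Delon \cite{HCD} showed for $p=2$ that further assumptions are needed, and stated the corrected theorem under full support. Their counterexamples use disconnected supports, nonunique flows or irregular potentials. Zhang et al.\ \cite{PMOT} treat general $p$ under full interior support. Chambolle and Hertrich \cite[Theorem 16]{CH} weaken the regularity for $p=2$. They assume bounded marginal densities, $N$-cyclical monotonicity, and a density whose reciprocal is locally integrable on $\R^d$ at one interior time, which again entails full support.

The sufficiency half of Theorem~\ref{thm:main} is elementary, and in the full-support case it reduces to the argument of \cite{Liu,PMOT}. Our main contribution is the necessity half, together with Theorems~\ref{thm:convex} and~\ref{thm:ring}. The shear construction localizes the sliding mechanism of \cite{HCD,PMOT}. All our examples also make the $c$-rectified flow loss vanish for $c=h$, so they are nonoptimal fixed points of that method.

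\paragraph{Convexity, regularity and invariant curves.}
Convexity of $A_p(K-y)$ is the $c$-convexity of $K$ with respect to $y$ in the sense of Ma, Trudinger and Wang \cite{MTW}. Together with their curvature condition, it underlies local-to-global criteria for static transport \cite[Chapter 12]{Villani}. The half-space example rests on a phenomenon found by Drori \cite{Drori}: a convex function with $1$-Lipschitz gradient on a half-plane need not extend to the plane within the same class. We give a smooth harmonic instance and turn it into a flow. We also use Hopf's formula \cite{Hopf} and the classical holomorphic description of planar solutions of $\det D^2u=1$ \cite{Jorgens}; see \cite{RS} for a recent use of holomorphic functions in planar OT. Herman's last geometric theorem \cite{FK} is needed only for Theorem~\ref{thm:ring}.

\section{Conclusion}

Let $d\ge2$, and let the potential be $C^2$ up to the endpoint times. An absolutely continuous law at one time makes zero PMOT loss a certificate of optimality only if it has full support, or if the cost is quadratic and it is an endpoint law with convex support. Convexity at all times does not help for $p\ne2$, and connectedness gives no multiplicative guarantee for $p=2$. We have not classified the pairs $(\mu_0,\mu_1)$ that admit spurious solutions, nor bounded the cost ratio on convex supports for $p\ne2$.

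\begin{thebibliography}{99}
\bibitem{BB} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84:375--393, 2000.
\bibitem{CH} A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
\bibitem{Drori} Y. Drori. On the properties of convex functions over open sets. arXiv:1812.02419, 2018.
\bibitem{FK} B. Fayad and R. Krikorian. Herman's last geometric theorem. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 42(2):193--219, 2009.
\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. \emph{Acta Math.} 177:113--161, 1996.
\bibitem{HCD} J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. \emph{NeurIPS}, 2025. arXiv:2505.19712.
\bibitem{Hopf} E. Hopf. Generalized solutions of non-linear equations of first order. \emph{J. Math. Mech.} 14:951--973, 1965.
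\bibitem{Jorgens} K. J\"orgens. \"Uber die L\"osungen der Differentialgleichung $rt-s^2=1$. \emph{Math. Ann.} 127:130--134, 1954.
\bibitem{Liu} Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem{MTW} X.-N. Ma, N. S. Trudinger and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.} 177:151--183, 2005.
\bibitem{RS} A. Rakshit and A. Sen. On the planar optimal transport problem. arXiv:2611.28490, 2026.
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{PMOT} L. Zhang, R. Huang, Y. Yu and L. Li. Potential matching optimal transport: continuous normalizing flows for exact $p$-Wasserstein dynamics. arXiv:2608.05666, 2026.
\end{thebibliography}

\appendix

\section{Details for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Auxiliary Lemmas}

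All notions above are invariant under rigid motions of $\R^d$. Call a point $(\tau,z)$ \emph{straight} if $v_\Phi$, equivalently $\nabla\Phi$, is constant along the line
\[
t\longmapsto \bigl(t,\ z+(t-\tau)v_\Phi(\tau,z)\bigr),\qquad t\in[0,1].
\]
This line is then a trajectory of the flow.

\begin{lemma}\label{lem:straight}
(i) For a zero-loss solution, every point of $\{\tau\}\times\supp\rho^\Phi_\tau$ is straight.

(ii) Let $\Phi$ be regular, let $\nu\in\mathcal P_p$, and suppose that every point of $\{\tau\}\times\supp\nu$ is straight. Let $\mu_0,\mu_1$ be the images of $\nu$ under the flow from time $\tau$ to times $0$ and $1$. Then $(\mu_0,\mu_1,\Phi)$ is a zero-loss solution with $\rho^\Phi_\tau=\nu$. The endpoint pair of every trajectory through $\{\tau\}\times\supp\nu$ lies in the support of $(\Id,F_\Phi)_\#\mu_0$.
\end{lemma}

\begin{proof}
The integrand of $\mathcal L_{\rm PM}$ is continuous in $t$. Hence $\mathcal L_{\rm PM}=0$ exactly when, for $\mu_0$-almost every $x$, the velocity equals $F_\Phi(x)-x$ along the whole bridge from $x$ to $F_\Phi(x)$. By uniqueness of trajectories, this says that almost every trajectory is affine in $t$. The set of straight points is closed, which proves (i). For (ii), note in addition that bi-Lipschitz flow maps preserve $\mathcal P_p$ and carry supports to supports.
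\end{proof}

\begin{lemma}\label{lem:curve}
Let $(x(s),y(s))$, $s\in[s_0,s_1]$, be a $C^1$ curve in the support of an optimal coupling. If $p\ne2$, assume $y(s')\ne x(s)$ for all $s,s'$. Then
\[
\mathcal I:=\int_{s_0}^{s_1}\!\!\int_s^{s_1}\dot x(s)\cdot D^2h\bigl(y(s')-x(s)\bigr)\,\dot y(s')\,ds'\,ds\ \ge0 .
\]
\end{lemma}

\begin{proof}
Put $c(s,s')=h(y(s')-x(s))$ and take a partition $s_0=\sigma_0<\dots<\sigma_n=s_1$. Cyclical monotonicity gives
\[
\sum_{i=0}^{n-1}\bigl[c(\sigma_{i+1},\sigma_i)-c(\sigma_i,\sigma_i)\bigr]+c(s_0,s_1)-c(s_1,s_1)\ge0 .
\]
As the mesh tends to zero, the left side tends to
\[
\int_{s_0}^{s_1}\bigl[\partial_1c(s,s)-\partial_1c(s,s_1)\bigr]ds=-\int_{s_0}^{s_1}\!\!\int_s^{s_1}\partial_2\partial_1c\,ds'\,ds=\mathcal I.\qedhere
\]
\end{proof}

We will twice use the following normalization. Let $K\ne\R^d$ be closed and convex with nonempty interior. Take a boundary point nearest to a given interior point, and move it to the origin. Then $K$ contains a ball with $0$ on its boundary, and any supporting hyperplane at $0$ is tangent to that ball. After a rotation, with $\mathbb H=\{z_2\ge0\}$,
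\begin{equation}\label{eq:blowup}
K\subset2K\subset3K\subset\dots\subset\mathbb H,\quad\text{and each compact subset of }\operatorname{int}\mathbb H\text{ lies in some }nK .
\end{equation}

\begin{lemma}\label{lem:momentum}
Let $d\ge2$ and $p\ne2$, and let $K\ne\R^d$ be closed with positive Lebesgue measure. Then $A_p(K-y)$ is nonconvex for some $y\in\R^d$.
\end{lemma}

\begin{proof}
Suppose that all these sets are convex. For $a,b\in K$, the set $A_p(K-a)$ contains the segment $[0,A_p(b-a)]=A_p([a,b]-a)$. So $K$ is convex. It has nonempty interior, and we may assume \eqref{eq:blowup}.

The sets $A_p(nK-y)=n^{p-1}A_p(K-y/n)$ are convex and increase with $n$. The closure of their union is $A_p(\mathbb H-y)$, which is therefore convex. In particular $A_p(\{z_2\ge\sigma\})$ is convex for $\sigma=\pm1$. It contains the midpoint of $A_p(\sigma e_2+e_1)$ and $A_p(\sigma e_2-e_1)$, which is
\[
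2^{(p-2)/2}\sigma e_2=A_p(\lambda\sigma e_2),\qquad\lambda=2^{(p-2)/(2p-2)} .
\]
Hence $\lambda\sigma\ge\sigma$ for both signs. This gives $\lambda=1$ and $p=2$, a contradiction.
\end{proof}

\subsection{Counterexample 1: A Shear Across a Small Hole}

In this subsection and the next, $d$, $\nu$ and $K$ are as in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:shear}
Let $1<p<\infty$, and suppose that $A_p(K-y)$ is nonconvex for some $y$. Then for every $\tau\in[0,1]$ there is a regular spurious solution with $\rho_\tau^\Phi=\nu$.
\end{proposition}

\begin{proof}
The potential $-\Phi(1-t,z)$ generates the reversed flow, and the cost is symmetric. So the case $\tau=1$ follows from the case $\tau=0$, and we assume $\tau<1$. Translate so that $y=0$. The set
\[
K'=A_p\bigl(K/(1-\tau)\bigr)
\]
is closed and nonconvex.

\emph{(1) Two convex functions of the momentum.}
Choose $a,b\in K'$ such that the segment $[a,b]$ contains a point $m\notin K'$. This property persists under small changes of $a$ and $b$. Since $\nu$ is absolutely continuous and $d\ge2$, no nonempty relatively open subset of $K$ lies in a line through the origin. The same holds for $K'$, because $A_p$ preserves such lines. We may therefore take $a$ and $b$ linearly independent, so that the line $ab$ misses the origin.

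Choose $r>0$ with $\dist(m,K')>2r$ and $\dist(0,\text{line }ab)>2r$. Put
\[
L=|b-a|,\qquad\kappa=\max\{p-1,q-1\}\ge1,\qquad r_\perp=r/\kappa .
\]
The number $\kappa$ is the ratio of the largest to the smallest eigenvalue of $D^2H(\xi)$, for every $\xi\ne0$. Define
\[
g(s)=-\log(L^2-s^2)\quad(|s|<L),\qquad f(u)=-\log(r_\perp^2-|u|^2)\quad(|u|<r_\perp),
\]
where $u=(u_2,\dots,u_d)\in\R^{d-1}$. Fix $j\in C_c^\infty(\{|u|<r_\perp/2\})$ with $\partial_{u_2}j(0)<0$, so small that the Hessians of $f\pm j$ are uniformly positive definite.

For a small $\theta>0$, choose orthonormal coordinates $\xi=(\xi_1,\xi^\perp)\in\R\times\R^{d-1}$, with the same origin, in which
\[
b-a=L(\cos\theta\,e_1+\sin\theta\,e_2).
\]
Let
\[
\Omega=\{\xi:\ |\xi_1-m_1|<L,\ |\xi^\perp-m^\perp|<r_\perp\}.
\]
For small $\theta$ we have
\[
a,b\in\Omega,\qquad a_1-m_1<-r,\qquad b_1-m_1>r,\qquad|m^\perp|>2r .
\]
The last inequality holds because $|m^\perp|$ tends to the distance from $0$ to the line $ab$. In particular $0\notin\overline\Omega$. On $\Omega$, set
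\[
G^\pm(\xi)=\eta\,g(\xi_1-m_1)+(f\pm j)(\xi^\perp-m^\perp),\qquad\eta>0,
\]
and
\[
\Delta=(b-a)\cdot\bigl(\nabla G^+(b)-\nabla G^-(a)\bigr)=L\sin\theta\,\bigl(2\partial_{u_2}j(0)+O(\theta)\bigr)+O(\eta).
\]
Fix $\theta$, and then $\eta$, so small that $\Delta<0$.

\emph{(2) Two straight flows.}
For $\eps>0$, define potentials by Hopf's formula:
\[
\Psi_t^\pm=\eps G^\pm+(1-t)H,\qquad\Phi^\pm(t,z)=\max_{\xi\in\Omega}\bigl\{z\cdot\xi-\Psi_t^\pm(\xi)\bigr\}.
\]
The functions $\Psi_t^\pm$ are smooth and uniformly convex on $\Omega$, uniformly in $t$, and they tend to $+\infty$ at $\partial\Omega$. Hence the maximizer is the unique $\xi\in\Omega$ satisfying
\begin{equation}\label{eq:line}
z=\ell^\pm_\xi(t):=\eps\nabla G^\pm(\xi)+(1-t)A_q(\xi).
\end{equation}
By the implicit function theorem, $\Phi^\pm$ is smooth on $[0,1]\times\R^d$, with $\nabla\Phi^\pm=\xi$ and $D^2\Phi^\pm=(D^2\Psi^\pm_t(\xi))^{-1}$. Both are bounded. Also $|\Phi^+-\Phi^-|\le2\eps\|j\|_\infty$.

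The line $\ell_\xi^\pm$ has velocity $-A_q(\xi)$, and $\nabla\Phi^\pm=\xi$ along it. If $|\xi^\perp-m^\perp|\ge r_\perp/2$, then $G^+=G^-$ near $\xi$. In that case $\ell^+_\xi=\ell^-_\xi$, and the values and gradients of $\Phi^+$ and $\Phi^-$ agree along this line.

\emph{(3) Gluing across a moving slab.}
Put $\sigma(t,z)=z_1-(1-t)\,e_1\cdot A_q(m)$ and $\delta=\eps\eta g'(r)>0$. Let $\xi\in\Omega$ satisfy $\xi_1-m_1\ge r$. At any point of $[m,\xi]$, with $\lambda$ the smallest eigenvalue of $D^2H$ there,
\[
e_1\cdot D^2H\,(\xi-m)\ge\lambda(r-\kappa r_\perp)=0 .
\]
Integrating gives $e_1\cdot A_q(\xi)\ge e_1\cdot A_q(m)$. The case $\xi_1-m_1\le-r$ is symmetric. By \eqref{eq:line}, along both lines $\ell_\xi^+$ and $\ell^-_\xi$ we have
\begin{equation}\label{eq:slab}
\sigma\ge\delta\quad\text{if }\xi_1-m_1\ge r,\qquad\sigma\le-\delta\quad\text{if }\xi_1-m_1\le-r .
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
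\[
\Phi=\Phi^-+\chi(\sigma/\delta)\,(\Phi^+-\Phi^-).
\]
Then
\begin{equation}\label{eq:glued}
\nabla\Phi=(1-\chi)\nabla\Phi^-+\chi\nabla\Phi^++\delta^{-1}\chi'\,(\Phi^+-\Phi^-)\,e_1 .
\end{equation}
Both $\nabla\Phi$ and $D^2\Phi$ are bounded. The component $(\nabla\Phi)^\perp$ lies within $r_\perp$ of $m^\perp$, so $|\nabla\Phi|>r$. Hence $\Phi$ is regular.

\emph{(4) Zero loss.}
The hole
\[
Z=\{\xi:\ |\xi_1-m_1|\le r,\ |\xi^\perp-m^\perp|\le r_\perp/2\}
\]
is a compact subset of $\Omega$ disjoint from $K'$. So $(1-\tau)A_q(Z)$ has positive distance from $K$. By \eqref{eq:line}, for small $\eps$ we have $\ell^\pm_\xi(\tau)\notin K$ for all $\xi\in Z$.

Let $z\in K$ and $\xi^\pm=\nabla\Phi^\pm(\tau,z)$, so that $\xi^\pm\notin Z$. There are two cases.
\begin{itemize}
\item One of the two momenta satisfies $|\xi^\perp-m^\perp|\ge r_\perp/2$. By step (2) and \eqref{eq:glued}, $\nabla\Phi$ equals this momentum along its line.
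\item Both satisfy $|\xi_1^\pm-m_1|>r$. By \eqref{eq:slab}, both differences have the sign of $\sigma(\tau,z)$. If this sign is positive, $\ell^+_{\xi^+}$ stays in $\{\sigma\ge\delta\}$, where $\nabla\Phi=\nabla\Phi^+$. If it is negative, $\ell^-_{\xi^-}$ stays in $\{\sigma\le-\delta\}$, where $\nabla\Phi=\nabla\Phi^-$.
\end{itemize}
In each case $(\tau,z)$ is straight. Lemma~\ref{lem:straight} gives a zero-loss solution with $\rho_\tau^\Phi=\nu$.

\emph{(5) Nonoptimality.}
The points $z_a=(1-\tau)A_q(a)$ and $z_b=(1-\tau)A_q(b)$ lie in $K$. Put $\xi_a=\nabla\Phi^-(\tau,z_a)$ and $\xi_b=\nabla\Phi^+(\tau,z_b)$. Then
\[
\nabla\Psi^-_\tau(\xi_a)-\nabla\Psi_\tau^-(a)=-\eps\nabla G^-(a).
\]
On $\Omega$ we have $D^2\Psi^-_\tau\ge(1-\tau)D^2H$, which has a positive lower bound independent of $\eps$. Hence $\xi_a=a+O(\eps)$, and likewise $\xi_b=b+O(\eps)$.

By \eqref{eq:slab}, for small $\eps$ the trajectories of $\Phi$ through $(\tau,z_a)$ and $(\tau,z_b)$ are $\ell^-_{\xi_a}$ and $\ell^+_{\xi_b}$. Their endpoint pairs $(x_a,y_a)$ and $(x_b,y_b)$ satisfy
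\[
y_a=\eps\nabla G^-(\xi_a),\quad x_a-y_a=A_q(\xi_a),\qquad y_b=\eps\nabla G^+(\xi_b),\quad x_b-y_b=A_q(\xi_b).
\]
Since $\nabla h(A_q(\xi))=\xi$, Taylor's formula gives
\begin{align*}
h(x_a-y_b)+h(x_b-y_a)-h(x_a-y_a)-h(x_b-y_b)&=(\xi_b-\xi_a)\cdot(y_b-y_a)+O(\eps^2)\\
&=\eps\Delta+O(\eps^2).
\end{align*}
This is negative for small $\eps$. So the support of the coupling is not cyclically monotone.
\end{proof}

\subsection{Counterexample 2: A Wave on a Half-Space}

\begin{proposition}\label{prop:wave}
Let $p=2$ and $0<\tau<1$, and suppose that $K\ne\R^d$ is convex. Then there is a regular spurious solution with $\rho_\tau^\Phi=\nu$.
\end{proposition}

\begin{proof}
\emph{(1) A family of straight potential flows.}
Define functions $\lambda>0$ and $b$ on $[0,1]$ by
\[
\lambda(t)=\frac{1-t}{2(1-\tau)}+\frac t{2\tau},\qquad\lambda(t)b(t)=\frac{1-t}{2(1-\tau)}-\frac t{2\tau}.
\]
Then $|b|\le1$, $b(0)=1$ and $b(1)=-1$. For a smooth function $\beta$ on an open set $U$, put
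\[
S_t(z)=\lambda(t)\bigl(z+b(t)\nabla\beta(z)\bigr).
\]
This is affine in $t$, and $S_\tau=\Id$. Suppose that $(t,z)\mapsto(t,S_t(z))$ is a diffeomorphism of $[0,1]\times U$ onto a relatively open set $W\subset[0,1]\times\R^d$. Given a smooth cutoff $\chi$ on $U$, define
\begin{equation}\label{eq:quadratic}
\Phi(t,w)=-\frac{\lambda'}{2\lambda}|w|^2-\lambda^2b'\,\chi(z)\Bigl(\beta(z)+\frac b2|\nabla\beta(z)|^2\Bigr),\qquad w=S_t(z),
\end{equation}
with the second term set to zero outside $W$. At fixed $t$ we have $d(\beta+\frac b2|\nabla\beta|^2)=\lambda^{-1}\nabla\beta\cdot dw$. So wherever $\chi=1$ and $\nabla\chi=0$,
\[
-\nabla\Phi(t,S_t(z))=\frac{\lambda'}{\lambda}S_t(z)+\lambda b'\nabla\beta(z)=\partial_tS_t(z).
\]
For such $z$, the line $t\mapsto S_t(z)$ is a trajectory.

\emph{(2) The wave.}
Take
\[
\beta(z)=k\,e^{-z_2}\cos z_1,\qquad k=\tfrac9{10},\qquad U=\{z_2>-\tfrac1{10}\}.
\]
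On the convex set $U$ we have $\|D^2\beta\|=ke^{-z_2}\le ke^{1/10}<1$. Hence the maps $S_t$ are uniformly bi-Lipschitz, and the assumption of step (1) holds. Let $\chi$ depend only on $z_2$, with $\chi=1$ for $z_2\ge0$ and $\chi=0$ for $z_2\le-1/20$.

Since $\nabla\beta$ is bounded on $U$, the image of $[0,1]\times\{z_2\ge-1/20\}$ is closed in $[0,1]\times\R^d$. It is contained in $W$, so \eqref{eq:quadratic} is smooth everywhere. Its Hessian is bounded, because $\beta$ and each of its derivatives are bounded on $U$. Thus $\Phi$ is regular, and every point of $\{\tau\}\times\mathbb H$ is straight.

\emph{(3) Nonoptimality.}
Consider the trajectories through $z=se_1$, $0\le s\le\pi$. In the first two coordinates, their endpoints are
\[
x(s)=\lambda(0)\,(s-k\sin s,\,-k\cos s),\qquad y(s)=\lambda(1)\,(s+k\sin s,\,k\cos s).
\]
The integral in Lemma~\ref{lem:curve} is
\begin{align*}
\mathcal I=\int_0^\pi\dot x(s)\cdot\bigl(y(\pi)-y(s)\bigr)ds
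&=\lambda(0)\lambda(1)\int_0^\pi\bigl[(\pi-s)(1-k\cos s)-(k+k^2)\sin s\bigr]ds\\
&=\lambda(0)\lambda(1)\Bigl(\frac{\pi^2}2-4k-2k^2\Bigr).
\end{align*}
This is negative, since $\pi^2/2<5$ and $4k+2k^2=5.22$. By continuity, $\mathcal I<0$ also for the segment $\{se_1+\delta e_2:0\le s\le\pi\}$ when $\delta>0$ is small.

Normalize $K$ as in \eqref{eq:blowup}, and choose $n$ so that $nK$ contains this raised segment. The regular potential $n^{-2}\Phi(t,nz)$ has the trajectories of $\Phi$ divided by $n$. Lemma~\ref{lem:straight} gives a zero-loss solution with law $\nu$ at time $\tau$, and Lemma~\ref{lem:curve} shows that it is spurious.
\end{proof}

No exchange of two endpoints detects this failure. Indeed, for $z,\tilde z\in\mathbb H$,
\[
\bigl(S_0(z)-S_0(\tilde z)\bigr)\cdot\bigl(S_1(z)-S_1(\tilde z)\bigr)=\lambda(0)\lambda(1)\bigl(|z-\tilde z|^2-|\nabla\beta(z)-\nabla\beta(\tilde z)|^2\bigr)\ge0 .
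\]

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The implication (a)$\Rightarrow$(b) is immediate.

\emph{(b)$\Rightarrow$(c).} Suppose that (c) fails, so that $K\ne\R^d$. If $p\ne2$, apply Lemma~\ref{lem:momentum} and Proposition~\ref{prop:shear}. If $p=2$ and $K$ is nonconvex, apply Proposition~\ref{prop:shear} directly, since $A_2=\Id$. Otherwise $p=2$, $K$ is convex and $0<\tau<1$, and Proposition~\ref{prop:wave} applies. In each case (b) fails.

\emph{(c)$\Rightarrow$(a).} Take a zero-loss solution with $\rho^\Phi_\tau=\nu$, and define the continuous maps
\[
\Theta_t(z)=z+(t-\tau)v_\Phi(\tau,z),\qquad\Lambda_t(w)=w-(t-\tau)v_\Phi(t,w).
\]
By Lemma~\ref{lem:straight}, $\Lambda_t\circ\Theta_t=\Id$ on $K$.

Suppose first that $K=\R^d$. Then $\Theta_t$ is injective, so its image is open by invariance of domain. The image equals $\{w:\Theta_t(\Lambda_t(w))=w\}$, so it is also closed. Hence $\Theta_t$ is onto, and every point of $[0,1]\times\R^d$ is straight. Differentiating $\nabla\Phi$ along the straight trajectories gives
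\[
0=\partial_t\nabla\Phi-D^2\Phi\,A_q(\nabla\Phi)=\nabla\bigl(\partial_t\Phi-H(\nabla\Phi)\bigr).
\]
After subtracting a function of time, we have $\partial_t\Phi=H(\nabla\Phi)$. For any $x$ and $y$, Fenchel's inequality now gives
\[
\frac{d}{dt}\Phi\bigl(t,(1-t)x+ty\bigr)=H(\nabla\Phi)+\nabla\Phi\cdot(y-x)\ge-h(y-x),
\]
with equality when $y=F_\Phi(x)$. Thus $\Phi(0,x)-\Phi(1,y)\le h(y-x)$, with equality on the graph of $F_\Phi$. The graph is therefore cyclically monotone, and the solution is optimal.

Now let $p=2$ and $\tau=0$, and let $K$ be convex. It has positive measure, so it is the closure of its interior. The maps $\Theta_t$ and $\Lambda_t$ are $C^1$. By the chain rule, the symmetric matrix $D\Theta_t(x)=\Id-tD^2\Phi(0,x)$ is invertible for all $x\in\operatorname{int}K$ and $t\in[0,1]$. It is positive definite at $t=0$, hence also at $t=1$. So $|x|^2/2-\Phi(0,x)$ is convex on $K$. Its gradient on $K$ is $F_\Phi$, whose graph over $K$ is therefore cyclically monotone.

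For $\tau=1$, the same argument shows that $|y|^2/2+\Phi(1,y)$ is convex on $K$. Its gradient is $\Theta_0$, and $x=\Theta_0(F_\Phi(x))$ for $\mu_0$-almost every $x$. The coupling is again concentrated on a cyclically monotone set.
\end{proof}

\section{Details for Theorem~\ref{thm:convex}}\label{app:convex}

\subsection{Counterexample 3: A Thin Ellipsoid}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{(1) A nonoptimal map between two rays.}
Choose unit vectors $e,u$ with
\[
e\cdot u=\alpha:=\frac{p-2}{2p}.
\]
Since $0<|\alpha|<1/2$, they are linearly independent. From $D^2h(v)=|v|^{p-4}(|v|^2\Id+(p-2)vv^\top)$ we obtain
\[
e\cdot D^2h(\theta u-e)\,u=|\theta u-e|^{p-4}Q(\theta),\qquad Q(\theta)=(p-1)\alpha(\theta^2+1)-(p\alpha^2+p-2)\theta .
\]
The value $Q(0)$ and the leading coefficient have the sign of $\alpha$, whereas $Q(1)=-p\alpha(1-\alpha)$ has the opposite sign. So $Q$ has two simple positive roots. Let $\theta_0$ be the one with $Q'(\theta_0)<0$, and choose $s_1>1$ with $Q<0$ on $(\theta_0,s_1\theta_0]$.

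For $w=\theta u$ with $\theta>0$, consider the curve $x(s)=se$, $y(s)=sw$, $1\le s\le s_1$. The integrand in Lemma~\ref{lem:curve} has the sign of $Q(\theta s'/s)$. Hence $\mathcal I<0$ when $\theta=\theta_0$. Fix $\theta$ slightly smaller than $\theta_0$. With $P=D^2h(w-e)$, we then have both
\begin{equation}\label{eq:ray}
\mathcal I<0\qquad\text{and}\qquad e\cdot Pw>0 .
\end{equation}

\emph{(2) A potential flow near the ray.}
The symmetric matrix
\[
N=\frac{(Pw)(Pw)^\top}{e\cdot Pw}+\Id-ee^\top
\]
is positive definite by \eqref{eq:ray}, and $Ne=Pw$. The matrix $M=P^{-1}N$ satisfies $Me=w$. It is similar to $P^{-1/2}NP^{-1/2}$, so its eigenvalues are positive. Hence $M_t=(1-t)\Id+tM$ is invertible for all $t\in[0,1]$.

Put $B=N-P$ and $\zeta=A_p(w-e)$. Then $B$ is symmetric and $Be=P(w-e)=(p-1)\zeta$. For $s>0$ and $r\perp e$, define
\[
\psi(se+r)=\frac{s^p}{p}\,\zeta\cdot e+s^{p-1}\zeta\cdot r+\frac{s^{p-2}}2\,r\cdot Br .
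\]
Then $\nabla\psi(se)=s^{p-1}\zeta$ and $D^2\psi(se)=s^{p-2}B$. The field $V=A_q(\nabla\psi)$ is smooth near the open ray, and
\[
V(se)=s(w-e),\qquad DV(se)=(s^{p-2}P)^{-1}s^{p-2}B=M-\Id .
\]
Let $S_t=\Id+tV$. It follows that $R_t=M_t^{-1}S_t-\Id$ vanishes on the ray, together with its differential.

\emph{(3) Convexity at every time.}
Put $s_*=(s_1+1)/2$ and $l=(s_1-1)/2$. Define an affine map by
\[
L_\eps(\sigma e+r)=(s_*+l\sigma)e+\eps r,\qquad r\perp e .
\]
Let $E$ be the image of the closed unit ball under $L_\eps$. This ellipsoid contains the segment $[1,s_1]e$. Fix an open ball $B'$ centered at $0$ with radius in $(1,s_*/l)$.

By Taylor's formula, $R_t(se+r)=\sum r_ir_jR_{ij}(t,s,r)$ with smooth coefficients. Hence $R_t\circ L_\eps$ is $O(\eps^2)$ in $C^2(B')$, uniformly in $t$. Since $\|(DL_\eps)^{-1}\|=O(1/\eps)$, the map
\[
L_\eps^{-1}\circ M_t^{-1}\circ S_t\circ L_\eps=\Id+(DL_\eps)^{-1}\,R_t\circ L_\eps
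\]
is within $O(\eps)$ of the identity in $C^2(B')$, uniformly in $t$. For small $\eps$, it embeds $B'$ and sends the closed unit ball to a convex body with smooth, positively curved boundary. Invertible affine maps preserve these properties. So $S_t$ embeds $L_\eps(B')$, and $K_t=S_t(E)$ is such a convex body for every $t\in[0,1]$.

On the relatively open set $W=\{(t,S_t(x)):t\in[0,1],\ x\in L_\eps(B')\}$, define
\[
\Phi_0(t,S_t(x))=-\psi(x)-t\,h(V(x)).
\]
At fixed $t$ we have $d(\psi+t\,h(V))=\nabla\psi\cdot dS_t$. Hence $\nabla\Phi_0(t,S_t(x))=-\nabla\psi(x)$, and the lines $t\mapsto S_t(x)$ are trajectories. With $n=-\zeta/|\zeta|$, we also have $\partial_n\Phi_0>0$ on $W$ for small $\eps$. Fix such an $\eps$.

\emph{(4) Extension without critical points.}
Let $\Sigma=\{(t,z):z\in K_t\}$, a compact subset of $W$. Choose $\chi\in C^\infty_c(W)$ equal to $1$ near $\Sigma$, and put
\[
\Phi_1=n\cdot z+\chi\,(\Phi_0-n\cdot z).
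\]
The function $\dist(z,K_t)$ is continuous in $(t,z)$. So there are $\delta>0$ and $c\in(0,1)$ such that $\partial_n\Phi_1>c$ on the closure of the relatively open set
\[
\mathcal O=\{(t,z):\dist(z,K_t)<\delta\}.
\]
The set $\{\partial_n\Phi_1\le c\}$ is compact and disjoint from $\overline{\mathcal O}$. Choose a smooth, compactly supported $\vartheta\ge0$ that vanishes on $\mathcal O$ and satisfies $\partial_n\Phi_1+\vartheta\ge c$ everywhere.

Write $z=z^\perp+\sigma n$ with $z^\perp\perp n$. Since $K_t$ is convex, each fiber $\{\sigma:(t,z^\perp+\sigma n)\in\mathcal O\}$ is an interval. A point of one fiber belongs to all nearby fibers. A finite partition of unity in $(t,z^\perp)$ therefore gives a smooth, compactly supported function $\sigma_0(t,z^\perp)$ that lies in the fiber whenever $(t,z^\perp)$ is in the projection of $\Sigma$. Define
\[
\Phi(t,z)=\Phi_1(t,z)+\int_{\sigma_0(t,z^\perp)}^{n\cdot z}\vartheta(t,z^\perp+\sigma n)\,d\sigma .
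\]
The integral vanishes on $\Sigma$. So does its spatial gradient, because $K_t$ is the closure of its interior. Thus $\nabla\Phi=\nabla\Phi_0$ on $\Sigma$. Moreover $\nabla\Phi$ and $D^2\Phi$ are bounded, and $\partial_n\Phi\ge c$. Hence $\Phi$ is regular.

Apply Lemma~\ref{lem:straight} with $\tau=0$ and $\nu=\operatorname{Unif}(E)$. We obtain a zero-loss solution for which $\rho_t^\Phi=(S_t)_\#\nu$ has a smooth positive density on $K_t$. The support of its coupling contains the curve $(se,sw)$, $1\le s\le s_1$. By \eqref{eq:ray} and Lemma~\ref{lem:curve}, the solution is spurious.
\end{proof}

\section{Details for Theorem~\ref{thm:ring}}\label{app:ring}

\subsection{Invariant Curves}

Let $\mathbb T=\R/2\pi\mathbb Z$. A number $\alpha$ is \emph{Diophantine} if there are $c,\sigma>0$ with $|n\alpha-m|\ge cn^{-\sigma}$ for all integers $m$ and $n\ge1$. Almost every number is Diophantine. A simple closed curve in $\mathbb T\times\R$ is \emph{essential} if it is not contractible. We use the following result of Herman, proved in full by Fayad and Krikorian \cite{FK}. It needs no twist condition.

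\begin{theorem}[Herman's last geometric theorem]\label{thm:herman}
Let $f$ be a $C^\infty$ diffeomorphism of $\mathbb T\times\R$, isotopic to the identity, such that every essential curve meets its image. Suppose that $f(s,0)=(s+\omega,0)$ with $\omega/2\pi$ Diophantine. Then every neighborhood of $\mathbb T\times\{0\}$ contains a smooth, essential, $f$-invariant curve other than $\mathbb T\times\{0\}$.
\end{theorem}

\subsection{Counterexample 4: A Corrugated Ring}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
It suffices to treat $d=2$. For $d>2$, replace $K$ by $K\times[0,1]^{d-2}$ and let $\Phi$ be independent of the extra coordinates. We identify $\R^2$ with $\mathbb C$; a dot still denotes the real inner product.

\emph{(1) The curve.}
Fix $\theta\in(0,1/4)$ with $\theta/2\pi$ Diophantine. For a large integer $N$, put $\omega=(2\pi-\theta)/N$. Then $\omega/2\pi$ is also Diophantine. For $s\in\mathbb T$, define
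\[
R(s)=1+\frac aN\sin Ns,\qquad x(s)=R(s)e^{is},\qquad y(s)=x(s+\omega),
\]
and let $\gamma_t=(1-t)x+ty$. We claim that, for large $N$ and a suitable $a>0$:
\begin{enumerate}
\item[(i)] $\int_{\mathbb T}y\cdot\dot x\,ds=0$;
\item[(ii)] $\dot x(s)\cdot\dot y(s)>0$ for all $s$;
\item[(iii)] $\gamma_t:\mathbb T\to\mathbb C$ is an embedding for every $t\in[0,1]$.
\end{enumerate}

The nonzero Fourier coefficients $c_k$ of $x$ satisfy $|c_1|=1$ and $|c_{1\pm N}|=a/(2N)$. Therefore
\[
\frac1{2\pi}\int_{\mathbb T}y\cdot\dot x\,ds=\sum_kk|c_k|^2\sin k\omega=\sin\omega-\frac{a^2}{2N^2}\bigl(N\cos\omega\sin\theta-\sin\omega\cos\theta\bigr).
\]
For large $N$, choose $a>0$ so that this vanishes. This gives (i), and
\[
a^2\longrightarrow\frac{2(2\pi-\theta)}{\sin\theta}\qquad\text{as }N\to\infty .
\]

Since $\dot x=e^{is}(a\cos Ns+iR)$, we have, uniformly in $s$,
\[
\dot x\cdot\dot y=1+a^2\cos(Ns)\cos(Ns-\theta)+O(1/N)\ge1-a^2\sin^2(\theta/2)+O(1/N).
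\]
The right side tends to $1-(2\pi-\theta)\tan(\theta/2)$, which is positive because $2\pi\tan(1/8)<1$. This proves (ii).

Finally, $\gamma_t(s)=e^{is}b_t(s)$, where $b_t(s)=(1-t)R(s)+tR(s+\omega)e^{i\omega}$. Uniformly in $s$ and $t$,
\[
b_t=1+O(1/N),\qquad\partial_sb_t=O(1),\qquad\operatorname{Im}\partial_sb_t=O(1/N).
\]
So $\arg\gamma_t$ has derivative $1+O(1/N)$ and total increment $2\pi$. This proves (iii). Fix $N$ from now on.

\emph{(2) An area-preserving straight flow.}
The real-analytic embedding $\gamma_{1/2}$ extends to a biholomorphism from a complex neighborhood of $\mathbb T$ onto a neighborhood of its image. Hence there is a holomorphic function $g$, on an annular neighborhood $U$ of $\gamma_{1/2}(\mathbb T)$, with
\[
\overline{g(\gamma_{1/2}(s))}=\tfrac12\bigl(x(s)-y(s)\bigr).
\]
By (i),
\[
\operatorname{Re}\oint_{\gamma_{1/2}}g(z)\,dz=\frac14\int_{\mathbb T}(x-y)\cdot(\dot x+\dot y)\,ds=-\frac12\int_{\mathbb T}y\cdot\dot x\,ds=0 .
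\]
So $\beta=\operatorname{Re}\int g\,dz$ is single-valued on $U$. Its gradient is $\overline g$, and its Hessian has eigenvalues $\pm|g'|$. On the curve, (ii) gives $|g'|=|\dot x-\dot y|/|\dot x+\dot y|<1$.

Put $S_t=\Id+(1-2t)\nabla\beta$. Then
\begin{equation}\label{eq:jac}
S_t\circ\gamma_{1/2}=\gamma_t,\qquad\det DS_t=1-(1-2t)^2|g'|^2 .
\end{equation}
The map $(t,z)\mapsto(t,S_t(z))$ is thus a local diffeomorphism near the compact set $[0,1]\times\gamma_{1/2}(\mathbb T)$, and it is injective on that set by (iii). After shrinking $U$, it is a diffeomorphism of $[0,1]\times U$ onto its image.

Apply \eqref{eq:quadratic} with $\tau=1/2$, so that $\lambda=1$ and $b=1-2t$. Take $\chi\in C_c^\infty(U)$ equal to $1$ on a neighborhood $U'$ of the curve. The resulting potential $\Phi$ is smooth and compactly supported, hence regular. Every point of $\{0\}\times S_0(U')$ is straight, and $F:=F_\Phi$ equals $S_1\circ S_0^{-1}$ on $S_0(U')$. By \eqref{eq:jac}, $\det DF=1$ there, and
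\[
F(x(s))=x(s+\omega).
\]
In particular, $F$ has no fixed point near the curve $\Gamma=x(\mathbb T)$.

\emph{(3) An invariant annulus.}
Use coordinates $(s,J)$ near $\Gamma$, representing the point $\sqrt{R(s)^2+2J}\,e^{is}$. The area form is $dJ\wedge ds$, and $\Gamma=\{J=0\}$. Write $F(s,J)=(\hat s,\hat J)$. Since $F(s,0)=(s+\omega,0)$ and the Jacobian is $1$,
\[
\hat s=s+\omega+O(J),\qquad\hat J=J+O(J^2).
\]
So $(s,\hat J)$ are also coordinates near $\Gamma$. The form $(J-\hat J)\,ds+(\hat s-s-\omega)\,d\hat J$ is closed, because $F$ preserves the area form, and it vanishes at every point of $\Gamma$. It therefore equals $dY$ for a smooth function $Y(s,\hat J)=O(\hat J^2)$. That is,
\[
J=\hat J+\partial_sY,\qquad\hat s=s+\omega+\partial_{\hat J}Y .
\]

Replace $Y$ by $\chi_0(\hat J/\delta)Y$, where $\chi_0\in C_c^\infty(\R)$ equals $1$ near $0$. The mixed second derivative of the new function is $O(\delta)$. For small $\delta$, the maps $(s,\hat J)\mapsto(s,J)$ and $(s,\hat J)\mapsto(\hat s,\hat J)$ are then diffeomorphisms of $\mathbb T\times\R$, isotopic to the identity and with equal Jacobians. They define an area-preserving diffeomorphism $f$ of $\mathbb T\times\R$ that agrees with $F$ near $\Gamma$.

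The map $f$ preserves area, the curve $\Gamma$ and each side of $\Gamma$. So it preserves the signed area between $\Gamma$ and an essential curve. Such a curve cannot lie strictly on one side of its image, and hence meets it. Thus Theorem~\ref{thm:herman} applies.

Choose a collar $\{|J|<\delta'\}\subset S_0(U')$ on which $f=F$ and $F$ has no fixed point. It contains a smooth essential invariant curve $\Gamma'\ne\Gamma$. Every orbit on $\Gamma$ is dense in $\Gamma$, so $\Gamma'$ is disjoint from $\Gamma$. Let $K$ be the closed annulus between the two curves. Its interior is the only bounded component of their complement in $\mathbb T\times\R$, so $f(K)=K$. Since $K$ lies in the collar, $F(K)=K$, and $F$ preserves $\operatorname{Unif}(K)$.

Lemma~\ref{lem:straight}, with $\tau=0$ and $\nu=\operatorname{Unif}(K)$, now gives a regular zero-loss solution with $\mu_0=\mu_1=\nu$ and no fixed point in $K$. Each $\rho^\Phi_t$ is the image of $\nu$ under a smooth diffeomorphism. It therefore has connected support and a smooth positive density on it.
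\end{proof}

\end{document}
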